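\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\oal}{\overline{\alpha}}
\newcommand{\ual}{\underline{\alpha}}
\newcommand{\Rz}{\mathcal R_0}
\newcommand{\RE}{\mathcal R_E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ld}{\partial_t-d\Delta}
\newcommand{\Le}{\partial_t-\eps\Delta}

\title{Segregation and Eradication Thresholds in a Controlled Reaction-Diffusion Epidemic Model with Noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

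\begin{document}
\maketitle

\begin{abstract}
In this paper, we study when a policy-maker can eradicate a disease in a reaction-diffusion SIR model where noncompliance with interventions spreads as a social contagion. The environment is homogeneous, newborns are compliant, the controls are imperfect, and healthy and infectious individuals each have one diffusion rate. Besides the reproduction number $\Rz$ under maximal control, the answer involves a larger number $\RE=\Rz/(1-\oal)$, where $\oal$ is the largest achievable reduction in mixing. If $\RE<1$ and maximal control leaves noncompliance only weakly contagious, then maximal control eradicates the disease for all diffusion rates. If $\RE>1$, segregation can defeat every spatially uniform control, even when $\Rz<1$. We prove this on an interval or a square, when the infectious move slowly, the healthy mix quickly, noncompliance stays more contagious than compliance, and both disease and noncompliance spread strongly enough before intervention. Monotone initial profiles, which may be arbitrarily close to constants, then condense during an initial delay into a small noncompliant enclave that survives forever. By contrast, when the residual contagion is weak and the range of the control is wide enough, a spatially targeted control eradicates the disease whenever $\Rz<1$, for all domains, diffusion rates and initial data. When both results apply and controls are cheap, uniform controls miss the optimal cost by an amount that grows linearly with the time horizon.
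\end{abstract}

\section{Introduction}

Non-pharmaceutical interventions (NPIs) work only to the extent that people follow them, and the refusal to follow them is itself contagious. Parkinson and Wang \cite{PW} built this effect into a reaction-diffusion SIR model by splitting each compartment into a compliant and a noncompliant part. Bongarti, Parkinson and Wang \cite{BPW} added three distributed controls and studied the resulting optimal control problem. They close by proposing that compliance be made contagious too, and by asking whether the two populations then segregate on their own and what role the controls play if they do. Behind this lies a basic question about the model: which interventions end the epidemic, and is anything gained by letting them vary in space?

The existing theory is organized around reproduction numbers, both for the partial differential equations \cite{PW} and for their spatially homogeneous versions \cite{NPW,PW2}. It suggests that one should keep noncompliance subcritical and push the reproduction number $\Rz$ below one. There is also reason to doubt this. Chen \cite{Chen} found, by linear analysis and simulation, that two interacting infections form spots when the susceptible move faster than the infected, and that the spots outlive the well-mixed eradication threshold. Mu\~noz and Nu\~no \cite{MN} recently proved a Turing instability for a two-stage contagion and observed similar persistence numerically. On the analytical side, Marciniak-Czochra et al.\ \cite{MHKS} proved that spikes form in shadow systems with a nondiffusing component, and slowly moving infected populations have been studied in heterogeneous environments \cite{WZ}. These works do not treat controls, and we know of no earlier proof of segregation in the noncompliance model.

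In this manuscript, we prove that segregation occurs, and we determine its effect on eradication. Let $\oal$ be the largest achievable reduction in mixing, and let $\mathcal R$ be the reproduction number without NPIs. Two numbers matter:
\[
\Rz=(1-\oal)^2\,\mathcal R,\qquad \RE=(1-\oal)\,\mathcal R .
\]
The square in $\Rz$ arises because both parties to a contact comply. However, if the sick accumulate in a small region, the local density becomes so high that nearly all of them turn noncompliant, however weak the social contagion is. Only the susceptible visitors still take precautions, and one factor of $1-\oal$ is lost. We call such a region an \emph{enclave}.

We work in a homogeneous environment with compliant newborns, imperfect controls, and two diffusion rates, $d$ for the healthy and $\eps$ for the infectious. Our results are as follows.
\begin{itemize}
\item[($i$)] If $\RE<1$ and the residual contagion of noncompliance is weak, maximal control eradicates the disease at a rate independent of $d$, $\eps$ and the domain (theorem \ref{thm:max}). If $\Rz<1<\RE$ and noncompliance stays more contagious than compliance, no rate independent of $\eps$ is possible, in any domain and for any $d$ (theorem \ref{thm:slow}).
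\item[($ii$)] Suppose that $\RE>1$, that noncompliance stays more contagious than compliance, and that both disease and noncompliance spread before intervention in the sense of \eqref{eq:super}. On an interval or a square, for $\eps$ small and then $d$ large, an enclave forms from monotone data that may be arbitrarily close to constants. Once it has formed, \emph{no spatially uniform control, however it is timed, can remove it}. This is our main result (theorem \ref{thm:seg}).
\item[($iii$)] If $\Rz<1$, the residual contagion is weak and the range of the control is wide enough, then a spatially targeted control eradicates the disease for all domains, diffusion rates and data. No control does so if $\Rz>1$ (theorem \ref{thm:target}).
\end{itemize}
Thus, under these hypotheses, the threshold for eradication regardless of mobility is $\RE=1$ for uniform controls and $\Rz=1$ for distributed controls.

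The difficulty in ($ii$) is that the control is an arbitrary measurable function of time, so there is no steady state about which to linearize. Instead, we trap the solution with a gradient inequality. The auxiliary function is modeled on the one which Friedman and McLeod \cite{FM} used to localize blow-up, with a time-dependent shift which lets the social contagion overcome diffusion for all time.

The next subsection presents the model. Section \ref{sec:fixed} treats maximal control, and section \ref{sec:seg} proves segregation. Section \ref{sec:control} treats distributed controls and the consequences for optimal control. Section \ref{sec:conclusion} contains a summary and open questions.

\subsection{Our Model}

Let $\Omega\subset\mathbb R^n$ be a bounded, connected Lipschitz domain. The compliant susceptible, infectious and recovered densities are $S,I,R$, and an asterisk marks their noncompliant counterparts. We set $y=(S,I,R,S^*,I^*,R^*)$, $N=S+I+R$ and $N^*=S^*+I^*+R^*$. Given a control $u=(\alpha,\mu,\nu)$, we write
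\[
\sigma=1-\alpha,\qquad m=\omu-\mu,\qquad I_M=\sigma I+I^*,\qquad \Psi_X=mXN^*-(\nu+\omega N)X^*\quad (X=S,I,R).
\]
Here $\Psi_X$ is the net flow into noncompliance. The system is
\begin{equation}\label{eq:sys}
\begin{aligned}
(\Ld)S&=b-\beta\sigma SI_M-\Psi_S-\delta S, & (\Ld)S^*&=-\beta S^*I_M+\Psi_S-\delta S^*,\\
(\Le)I&=\beta\sigma SI_M-\gamma I-\Psi_I-\delta I, & (\Le)I^*&=\beta S^*I_M-\gamma I^*+\Psi_I-\delta I^*,\\
(\Ld)R&=\gamma I-\Psi_R-\delta R, & (\Ld)R^*&=\gamma I^*+\Psi_R-\delta R^*,
\end{aligned}
\end{equation}
with zero-flux boundary conditions and nonnegative data in $L^\infty(\Omega)$. The constants $b,\beta,\gamma,\delta,\omu,d,\eps$ are positive. For $\omega=0$ this is the model of \cite{BPW} with constant birth rate and compliant newborns. For $\omega>0$ compliance is contagious as well, as proposed there.

An \emph{admissible} control is a measurable function of $(x,t)$ with the following ranges.
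\begin{itemize}
\item[($i$)] The reduction in mixing satisfies $\alpha\in[\ual,\oal]\subset(0,1)$. We put $\sigma_0=1-\oal$ and $\sigma_1=1-\ual$.
\item[($ii$)] The contagion rate of noncompliance satisfies $m\in[m_0,\omu]$. We call $m_0>0$ the \emph{residual contagion}.
\item[($iii$)] The rate of return to compliance satisfies $\nu\in[0,\onu]$, where $\onu>0$.
\end{itemize}
These are box constraints as in \cite{BPW}, except that we exclude the perfect controls $\alpha=1$ and $m=0$. A control is \emph{uniform} if it does not depend on $x$. The \emph{maximal} control is $(\alpha,m,\nu)=(\oal,m_0,\onu)$, and the \emph{idle} control is $(\ual,\omu,0)$. We say that the disease is \emph{eradicated} if $\int_\Omega(I+I^*)\,dx\to0$.

Table \ref{tab:notation} collects the remaining notation. We write $\av{\cdot}$ for the spatial mean and $\|\cdot\|$ for the norm of $L^\infty(\Omega)$, and we read vector inequalities componentwise. Adding equations in \eqref{eq:sys} gives
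\begin{equation}\label{eq:tot}
(\Ld+\delta)\Sigma=b-F,\qquad(\Le+g)P=F,\qquad(\Ld+\delta)\Upsilon=\gamma P,
\end{equation}
and the incidence $F$ satisfies $\beta\sigma^2\Sigma P\le F\le\beta\Sigma P$.

\begin{table}[ht]
\centering
\begin{tabular}{|l l|}
\hline
Quantity & Description\\ \hline
$\Sigma=S+S^*$, $P=I+I^*$, $\Upsilon=R+R^*$ & total susceptible, infectious and recovered densities\\
$H=S+R$, $H^*=S^*+R^*$ & compliant and noncompliant healthy densities\\
$W=\sigma S+S^*$, $F=\beta WI_M$ & actively mixing susceptible density, and incidence\\
$M=\av{P}$ & mean prevalence\\
$Y=b/\delta$, $g=\gamma+\delta$ & disease-free density, and removal rate of the infectious\\
$\Rz=\sigma_0^2\beta Y/g$ & reproduction number under maximal control\\
$\RE=\sigma_0\beta Y/g$ & reproduction number of an enclave\\ \hline
\end{tabular}
\caption{Notation for \eqref{eq:sys}.}
\label{tab:notation}
\end{table}

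\section{Eradication with fixed controls}\label{sec:fixed}

Solutions are understood in the mild sense. All comparison arguments below are justified by testing with the positive part of a difference. We use the Gaussian bounds for the Neumann heat kernel of a bounded Lipschitz domain \cite{GS}: for constants depending only on $\Omega$,
\begin{equation}\label{eq:gauss}
c\,\min(t,1)^{-n/2}e^{-C|x-x'|^2/t}\le p_t(x,x')\le C\min(t,1)^{-n/2}e^{-c|x-x'|^2/t}.
\end{equation}
The first lemma bounds the healthy populations independently of the diffusion rates.

\begin{lem}\label{lem:bounds}
For every admissible control, \eqref{eq:sys} has a unique global nonnegative solution. The mean total population $\mathcal Y=\av{\Sigma+P+\Upsilon}$ solves $\mathcal Y'=b-\delta\mathcal Y$. With $\Sigma_m=\max\{Y,\|\Sigma(0)\|\}$ and $0\le s\le t$, we have
\begin{gather}
\|\Sigma(t)\|\le Y+e^{-\delta t}(\|\Sigma(0)\|-Y),\qquad
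\|\Upsilon(t)\|\le\frac{\gamma Y}{g}+e^{-\delta t}\big(\|\Sigma(0)\|+\|P(0)\|+\|\Upsilon(0)\|\big),\notag\\
e^{-g(t-s)}e^{\eps(t-s)\Delta}P(s)\le P(t)\le e^{\beta\Sigma_m(t-s)}e^{\eps(t-s)\Delta}P(s).\label{eq:sandwich}
\end{gather}
In particular, after a time depending only on $b,\gamma,\delta$ and $\|y(0)\|$,
\begin{equation}\label{eq:late}
\Sigma\le2Y,\qquad \Upsilon\le Y,\qquad H+H^*\le3Y .
\end{equation}
\end{lem}

\begin{proof}
The reaction terms are locally Lipschitz and quasi-positive, so it suffices to prove the bounds. Those for $\Sigma$ and $P$ follow from \eqref{eq:tot}. Let $G_d(t)=e^{t(d\Delta-\delta)}$ and $G_\eps(t)=e^{t(\eps\Delta-g)}$, and let $*$ denote convolution in time. These semigroups commute, so Duhamel's formula gives
\begin{equation}\label{eq:ups}
\Upsilon=G_d\Upsilon(0)+\gamma\,G_d*(G_\eps P(0))+\gamma\,G_\eps*(G_d*F).
\end{equation}
Since $\Sigma\ge0$, the first equation in \eqref{eq:tot} gives $G_d*F\le Y+e^{-\delta t}(\|\Sigma(0)\|-Y)$. Inserting this in \eqref{eq:ups} bounds $\Upsilon$.
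\end{proof}

\begin{theorem}\label{thm:max}
Let $\kappa_0=\min\{\oal,\ \sigma_0/4,\ \beta\sigma_0^2Y/(4\gamma)\}$. Suppose that
\[
\RE<1\qquad\text{and}\qquad 3m_0Y\le\min\{\kappa_0\onu,\ \beta\sigma_0^2Y/4\}.
\]
Under the maximal control, every solution converges uniformly to $(Y,0,0,0,0,0)$, and $\|P(t)\|\le Ce^{-ct}$. The constants $C,c>0$ depend only on the reaction parameters and $\|y(0)\|$, and not on $d,\eps$ or $\Omega$.
\end{theorem}

\begin{proof}
We work at times when \eqref{eq:late} holds. The function $V=W+\kappa_0R^*$ satisfies
\[
(\Ld+\delta)V=\sigma_0b-\beta(\sigma_0^2S+S^*)I_M+\oal\Psi_S+\kappa_0\Psi_R+\kappa_0\gamma I^*,
\]
and
\[
\oal\Psi_S+\kappa_0\Psi_R\le3m_0Y(I^*+H^*)-\kappa_0\onu H^*\le3m_0YI^*.
\]
Where $V\ge\sigma_0Y$, we have $W\ge\sigma_0Y/2$ and hence $\sigma_0^2S+S^*\ge\sigma_0^2Y/2$. Since $I_M\ge I^*$, the terms containing the infectious densities have a nonpositive sum there, and $(\Ld+\delta)(V-\sigma_0Y)\le0$. Thus $W\le\sigma_0Y+Ce^{-\delta t}$. Since $(\Le)P\le(\beta W-g)P$ and $\RE<1$, the density $P$ decays exponentially. By \eqref{eq:tot}, $\Sigma\to Y$ and $\Upsilon\to0$. Finally, $3m_0Y\le\onu$ gives
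\begin{equation}\label{eq:Hstar}
(\Ld+\delta)H^*\le(\gamma+3m_0Y)I^*,
\end{equation}
so $H^*$ decays exponentially as well.
\end{proof}

The next theorem shows that $\RE$ cannot be replaced by $\Rz$, whatever the domain and the mobility of the healthy.

\begin{theorem}\label{thm:slow}
Suppose that $\Rz<1<\RE$ and $\omega<m_0$. For every $\Omega$ and $d>0$, there are an initial datum and $c>0$ such that, under the maximal control and for all small $\eps$,
\[
\|I^*(t)\|\ge Y\qquad\text{for }0\le t\le c/\sqrt\eps .
\]
\end{theorem}

\begin{proof}
Take $S(0)=Y$, $I^*(0)=2e^gh\mathbf 1_{B_r}$ and the other components zero, where $B_r\subset B_{2r}\subset\Omega$ are concentric balls. We will choose $h$ large, then $r$ small, then $\eps$ small. We have $\Sigma\le Y$, and by \eqref{eq:gauss},
\begin{equation}\label{eq:smallball}
\int_0^\infty\|G_d(s)\mathbf 1_{B_{2r}}\|\,ds\to0\qquad\text{as }r\to0 .
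\end{equation}
Thus \eqref{eq:ups} gives $H\le3Y$ for all $t$ if $r$ is small. Since $\Rz<1$,
\[
(\Le)I\le I^*\big(\beta Y+\onu+3\omega Y-(m_0-\omega)I\big),
\]
so $I\le K_0:=(\beta Y+\onu+3\omega Y)/(m_0-\omega)$. Fix $Y'<Y$ with $\lambda:=\beta\sigma_0Y'-g>0$. Since $I_M\ge P-K_0$,
\begin{equation}\label{eq:grow}
(\Le)P\ge\lambda(P-K_1)\quad\text{where }\Sigma\ge Y',\qquad K_1:=\beta\sigma_0Y'K_0/\lambda .
\end{equation}
Fix $\tau_0$ with $Y(1-e^{-\delta\tau_0})>Y'$. By \eqref{eq:gauss}, $p_{\eps(\tau+1)}\ge c\tau^{-n/2}p_\eps$ if $\tau$ is large and $\eps(\tau+1)\le1$. With \eqref{eq:sandwich}, this gives
\begin{equation}\label{eq:harn}
\|e^{\eps(\tau+1)\Delta}P(t_0-1)\|\ge c\,\tau^{-n/2}\|P(t_0)\|\qquad(t_0\ge1).
\end{equation}
The same two estimates show that, for a small $c_0=c_0(r)$, the density $P$ tends to zero as $\eps\to0$, uniformly for $x\notin B_{2r}$ and $t\le c_0/\sqrt\eps$.

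Suppose that $\|P(t_0)\|=h$ and $\|P\|\le h$ on $[t_0,t_0+\tau]\subset[1,c_0/\sqrt\eps]$. On this interval $F\le\beta Yh\mathbf 1_{B_{2r}}+o(1)$. By \eqref{eq:smallball}, $\Sigma\ge Y'$ on $[t_0+\tau_0,t_0+\tau]$ if $r$ and $\eps$ are small. Then \eqref{eq:grow}, \eqref{eq:sandwich} and \eqref{eq:harn} yield
\[
\|P(t_0+\tau)\|\ge e^{\lambda(\tau-\tau_0)}\big(c\,\tau^{-n/2}h-K_1\big),
\]
with $c$ independent of $\tau,h,r,\eps$. The right side exceeds $h$ if we choose first $\tau$ and then $h$ large, which is a contradiction.

For small $\eps$ we have $\|P\|\ge h$ on $[0,1]$. We have shown that, up to time $c_0/\sqrt\eps-\tau$, every later excursion of $\|P\|$ below $h$ lasts less than $\tau$. During an excursion, \eqref{eq:sandwich}, \eqref{eq:harn} and the contractivity of the heat semigroup give $\|P\|\ge c_\tau h$, with $c_\tau\in(0,1]$. We require $c_\tau h\ge K_0+Y$, and the result follows.
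\end{proof}

\section{Segregation under uniform controls}\label{sec:seg}

We now show that enclaves form spontaneously, and that they can last forever. In this section $\Omega=(0,1)^n$ with $n\in\{1,2\}$; any other interval or square reduces to this one by rescaling $d$ and $\eps$. We extend all functions to the torus $(\mathbb R/2\mathbb Z)^n$ by even reflection, and we put $\chi(s)=\min\{s,1-s\}$. We assume that both disease and noncompliance spread under the idle control, in the sense that
\begin{equation}\label{eq:super}
\sigma_1^2\beta Y>g,\qquad(\omu-\omega)\frac{\gamma}{g}\,Y>\delta .
\end{equation}

\begin{definition}
A \emph{seed} is a nonnegative initial datum with total population less than $2Y$, constant healthy densities with $S(0)>0$, and $I(0)=\rho$, $I^*(0)=p\rho$. Here $p>0$ is a constant, $\rho>0$ is smooth on the torus, and $-\partial_j\rho\ge c\chi(x_j)$ on $\overline\Omega$ for some $c>0$ and all $j$.
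\end{definition}

For example, one may take $\rho=\rho_0(1+\varsigma\sum_j\cos\pi x_j)$ with $\rho_0,\varsigma>0$ as small as desired.

\begin{theorem}[\bf Permanent segregation]\label{thm:seg}
Suppose that $\RE>1$, $\omega<m_0$ and \eqref{eq:super} hold, and fix a seed. There is $M_*>0$ with the following property. For every $\eta\in(0,1)$ there are $T,\eps_0>0$ and a set $E=(0,2\ell)^n$ with $|E|\le\eta$ such that, for each $\eps<\eps_0$ and all $d\ge d_0(\eps,\eta)$, the following holds for all nonnegative data in an $L^\infty$ neighborhood of the seed. If the control is idle on $[0,T]$ and is \emph{any} admissible uniform control afterward, then for all $t\ge T$,
\begin{equation}\label{eq:concl}
\int_\Omega P\,dx\ge M_*,\qquad\int_EI^*dx\ge(1-\eta)\int_\Omega P\,dx,\qquad\int_EN\,dx\le\eta\int_EN^*dx .
\end{equation}
The neighborhood may depend on $\eta,\eps,d$, but not on the control.
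\end{theorem}

In words, the disease persists, nearly all cases are noncompliant individuals in the small set $E$, and nearly everyone in $E$ is noncompliant. The theorem places no upper bound on $\onu$, no lower bound on $m_0-\omega>0$, and no condition on $\Rz$.

We prove the theorem after four lemmas. Throughout, $c$ and $C$ are positive constants depending only on the reaction parameters, the control bounds and the seed. Further dependence is shown by subscripts. We take the data close enough to the seed that $\Sigma\le2Y$ and $\mathcal Y\le2Y$ for all $t$. Since the controls are uniform, solutions are smooth in $x$ for $t>0$.

Let $z=(S,R,S^*,R^*)$ and $U=(P,I^*)^\top$. Since $I_M=\sigma P+\alpha I^*$, we have
\begin{equation}\label{eq:U}
(\Le)U=AU+Q(U),
\end{equation}
where
\[
A=\begin{pmatrix}\beta\sigma W-g&\beta\alpha W\\ \beta\sigma S^*+mH^*&\beta\alpha S^*-g-\nu-\omega H-mH^*\end{pmatrix},\qquad
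Q(U)=\begin{pmatrix}0\\(m-\omega)(P-I^*)I^*\end{pmatrix}.
\]
The matrix $A$ is affine in $z$, and $Q$ is a nonnegative quadratic term. The Jacobian $A+DQ(U)$ is cooperative, meaning that its off-diagonal entries are nonnegative.

\subsection{Estimates for arbitrary uniform controls}

\begin{lem}\label{lem:est}
Let $\eps$ be small and $d\ge d_0(\eps)$. For every uniform control and all $t\ge4$,
\begin{itemize}
\item[(a)] $P\le C/\eps$ and $\int_0^1P\,dx_j\le C\eps^{-1/2}$;
\item[(b)] $|z-\av z|\le\eps^3$, $|\partial_jz|\le\eps^3\chi(x_j)$, $|z|\le C$ and $S\ge c$;
\item[(c)] $I\ge c\min\{P,1\}/\Lambda(t)$, where $\Lambda(t)=\min\{t,|\log\eps|\}$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) holds for $t\ge1$ by \eqref{eq:sandwich} with $s=t-1$, since $M\le2Y$ and $n\le2$. For the second bound, integrate \eqref{eq:sandwich} in $x_j$ and use the heat kernel in the remaining $n-1$ variables.

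For (b), lemma \ref{lem:bounds} gives $|z|\le C$, so $y$ is bounded by $C_\eps$ for all time. On the torus,
\begin{equation}\label{eq:smooth}
\|\nabla e^{\tau\Delta}\varphi\|\le C\tau^{-1/2}e^{-\tau}\|\varphi\| .
\end{equation}
For $d\ge1$, Duhamel's formula on $[t-1,t]$ gives $\|\nabla y\|\le C_\eps$ for $t\ge1$. Applied to $\partial_jz$, it then gives $\|D^2z\|\le C_\eps/d$ for $t\ge2$. Since $\partial_jz=0$ for $x_j\in\{0,1\}$, the first two bounds hold for $t\ge2$ once $d$ is large. Then $\av S'\ge b-C(\av S+\eps^3)$, so $S\ge c$ for $t\ge3$.

For (c), let $h=\|P(t-2)\|$. We have $h\le\min\{Ce^{Ct},C/\eps\}$, so $\log(e+h)\le C\Lambda$, where $\Lambda=\Lambda(t)$. For $s\in[t-1,t]$, put $f(s)=e^{\eps(s-t+2)\Delta}P(t-2)$. By \eqref{eq:sandwich}, $cf\le P\le Cf$. Hamilton's estimate \cite{Ham} states that a solution $0<f\le h$ of $f_\tau=\Delta f$ on a flat torus satisfies $\tau|\nabla f|^2\le f^2\log(h/f)$. Here $\tau\ge\eps$, so $\phi=f/(1+f)$ satisfies
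\[
(\partial_s-\eps\Delta)\phi=\frac{2\eps|\nabla f|^2}{(1+f)^3}\le\frac{2f^2\log(h/f)}{(1+f)^3}\le C\Lambda f .
\]
On the other hand, (b) gives $(\partial_s-\eps\Delta)I+(C+\omu P)I\ge cP$. For a small constant $c'$, the function $c'(s-t+1)\phi/\Lambda$ is a subsolution of this inequality which vanishes at $s=t-1$. Evaluating at $s=t$ proves (c).
\end{proof}

The next lemma converts growth at low prevalence into a lower bound on $M$.

\begin{lem}\label{lem:pers}
Let $r>1$. If $M>0$ and $M'\ge g(r\av\Sigma/Y-1)M$ on $[t_0,t_1)$, then $M\ge c_r\min\{M(t_0),1\}$ on $[t_0,t_1)$.
\end{lem}

\begin{proof}
We have $\av\Sigma'\ge\delta(Y-\av\Sigma)-2\beta YM$. Hence $V=\log M+gr\av\Sigma/b$ satisfies $V'\ge g(r-1)-2gr\beta M/\delta$. Thus $V$ increases whenever $M$ is below a fixed level, and $0\le V-\log M\le2gr/\delta$.
\end{proof}

\subsection{Formation of the enclave}

We describe the initial delay using the \emph{limit system} $\eps=0$, $d=\infty$. In this system, $z$ depends only on $t$ and solves the spatial averages of its equations, while $U$ solves \eqref{eq:U} with $\eps=0$ at each $x$. We use the idle control and start from the seed. This is an ordinary differential equation in a Banach space. Its solution is global and nonnegative, with $\Sigma,\mathcal Y\le2Y$, and lemma \ref{lem:pers} applies to it with the same proof.

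\begin{lem}\label{lem:limit}
There are $c_1,c_2>0$ such that the solution of the limit system satisfies, for $t\ge1$,
\begin{equation}\label{eq:limit}
M\ge2c_1,\quad H^*\ge2c_1,\quad I^*\ge2c_1P,\quad I\le\frac1{2c_1},\quad-\partial_jU\ge c_2\chi(x_j)U .
\end{equation}
Moreover, $P(x,t)$ is a nondecreasing function of $\rho(x)$, and $\int_0^\infty P(x,t)\,dt<\infty$ for each $x\in\overline\Omega\setminus\{0\}$.
\end{lem}

\begin{proof}
Write $\sigma=\sigma_1$, $\alpha=\ual$ and $m'=\omu-\omega$. Since $F\ge\beta\sigma_1^2\Sigma P$, lemma \ref{lem:pers} and \eqref{eq:super} give $M\ge c$. Also $S'\ge b-CS$, so $S\ge c$. Next,
\[
\av{N^*}'=m'\av{NN^*}-\delta\av{N^*},\qquad N\ge H\ge\mathcal Y-M-\av{N^*},\qquad(\Sigma+M)'\le b-gM .
\]
Therefore $V=\log\av{N^*}-m'(\Sigma+M)/g$ satisfies
\[
V'\ge m'\big(\mathcal Y-b/g-\av{N^*}\big)-\delta .
\]
Now $\mathcal Y-b/g\to\gamma Y/g$. By \eqref{eq:super}, for large $t$ the function $V$ increases whenever $\av{N^*}$ is small. Hence $\av{N^*}\ge c$. Then $(H^*)'\ge\omu S\av{N^*}-CH^*$ gives $H^*\ge c$ for $t\ge1/2$.

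The fraction $i=I^*/P$ satisfies
\begin{equation}\label{eq:Pi}
(\log P)'=\beta W(\sigma+\alpha i)-g,\qquad i'=m'Pi(1-i)+\Gamma(t,i),
\end{equation}
where $\Gamma=\beta(S^*-Wi)(\sigma+\alpha i)+\omu H^*(1-i)-\omega Hi$ is uniformly Lipschitz in $i$. We have $i'\ge\omu H^*(1-i)-Ci$ and $i(0)>0$, so $i\ge c$ for all $t$. Then $I'\le P(C-m'iI)$ gives $I\le C$.

For the gradient bound, let $k_0=-\partial_j\rho/\rho\ge c\chi(x_j)$ and $q=-\partial_jU-k_0U$. Since $DQ(U)U=2Q(U)$,
\[
q'=(A+DQ(U))q+k_0Q(U),\qquad q(0)=0 .
\]
The system is cooperative, so $q\ge0$. This proves \eqref{eq:limit}.

System \eqref{eq:Pi} is cooperative too, and $i(x,0)$ is constant. Hence $P$ and $i$ are nondecreasing functions of $\rho(x)$. Given $\tilde x\ne0$, choose $x$ with $\rho(\tilde x)<\rho(x)<\rho(0)$. Write $P,i$ for the values at $x$ and $\tilde P,\tilde\imath$ for those at $\tilde x$. Then $P\le M/|\{\rho\ge\rho(x)\}|\le C_x$. It follows that $(1-i)'\ge\beta\sigma^2S-C_x(1-i)$, and so $1-i\ge c_x$. Put $r=P/\tilde P$ and $D=i-\tilde\imath\in[0,1]$. By \eqref{eq:Pi},
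\[
(\log r)'=\beta\alpha WD\ge cD,\qquad D'\ge c_x(P-\tilde P)-C_xD .
\]
In particular $r\ge r(0)>1$, so $P-\tilde P\ge(1-1/r(0))P$. For a large constant $L$, the function $Z=D+L\log r\ge0$ therefore satisfies
\[
Z'\ge c'P=c'r\tilde P\ge c'e^{(Z-1)/L}\tilde P,
\]
with $c'>0$ depending on $x$ and $\tilde x$. Dividing by the exponential and integrating gives $\int_0^\infty\tilde P\,dt<\infty$.
\end{proof}

Thus the prevalence stays bounded below while it drains away from every point but one. The next lemma transfers this to \eqref{eq:sys} on a finite time interval.

\begin{lem}\label{lem:approx}
Fix $T>0$ and use the idle control. As $\eps\to0$ and $d\to\infty$, the solution $y(T)$ issued from the seed converges in $C^2(\overline\Omega)$ to the solution of the limit system at time $T$. For fixed $\eps$ and $d$, the map $y(0)\mapsto y(T)$ is continuous from $L^\infty$ to $C^2$.
\end{lem}

\begin{proof}
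By lemma \ref{lem:bounds}, $y$ is bounded on $[0,T]$ independently of $\eps$ and $d$. Heat semigroups on the torus contract $L^\infty$ and commute with derivatives. Differentiating the system and using Gronwall's inequality, we thus bound the spatial derivatives up to order three by $C_T$. Since $z(0)$ is constant, \eqref{eq:smooth} gives $\|\nabla z\|\le C_T/d$. Hence $(\av z,U)$ solves the limit system up to a uniform error $C_T(\eps+1/d)$. Gronwall's inequality gives uniform convergence, and interpolation gives convergence in $C^2$. The last claim follows from Lipschitz dependence in $L^\infty$ and two applications of \eqref{eq:smooth} in Duhamel's formula.
\end{proof}

\subsection{Persistence of the enclave}

\begin{proof}[Proof of theorem \ref{thm:seg}]
We may assume that $\eta$ is small. We choose the remaining quantities in the order $\ell$, $T$, $\eps$, $d$, and finally the neighborhood of the seed. The constants $M_*,\iota,K,\lambda,C_1$ below depend on none of these, nor on $\eta$ or the control.

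\medskip\noindent\emph{Step 1: the state at time $T$.} Given $\ell\in(0,1/4)$, choose a smooth function $k$ on $[0,1]$, positive on $(0,1)$, such that
\[
k(s)=a_0\tan(a_0s)\ \text{ on }[0,\ell],\qquad\int_\ell^{2\ell}k\,ds\ge2|\log\ell|,\qquad k(s)=1-s\ \text{ near }s=1 .
\]
Here $a_0>0$ is so small that $k\le c_2\chi/2$ on $[0,\ell]$. The tangent solves $k''=2kk'$, so
\begin{equation}\label{eq:k}
c_\ell\chi\le k\le C_\ell\chi,\qquad|k''-2kk'|\le C_\ell\,k\,\mathbf 1_{[\ell,1]} .
\end{equation}
Let $x^\ell$ maximize $\rho$ on $\Omega_\ell=\{x\in\overline\Omega:\max_jx_j\ge\ell\}$. Denote the solution of the limit system by a superscript $\infty$, and put
\[
\vartheta=2P^\infty(x^\ell,T),\qquad\mathbf e=(2,1)^\top .
\]
Since $P^\infty(x^\ell,\cdot)$ is integrable, we can choose $T\ge4$ so that $\vartheta T$ is as small as we like.

On $\Omega_\ell$ we have $U^\infty(T)\le\vartheta\mathbf e$. Considering $x_j\le\ell$ and $x_j\ge\ell$ separately, we find from \eqref{eq:limit} that, at time $T$,
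\[
-\partial_jU^\infty-k(x_j)(U^\infty-\vartheta\mathbf e)\ge\tfrac12c_2\chi(x_j)U^\infty .
\]
Both components of $U^\infty(T)$ are positive on $\overline\Omega$. Replacing $U^\infty$ by $U$ changes the left side by at most $C_\ell\chi(x_j)\|U-U^\infty\|_{C^2}$, because $\partial_j(U-U^\infty)$ vanishes for $x_j\in\{0,1\}$. By lemma \ref{lem:approx}, for $\eps$ small, $d$ large and data close to the seed, we therefore have at time $T$
\begin{equation}\label{eq:entry}
-\partial_jU\ge k(x_j)(U-\vartheta\mathbf e),\qquad M\ge c_1,\quad H^*\ge c_1,\quad I^*\ge c_1P,\quad I\le1/c_1 .
\end{equation}
If $\ell$ and $\vartheta$ are small, we also have $P\le\vartheta<1$ on $\Omega_\ell$ and $\av I\le\ell^n/c_1+\vartheta<\eta M$. Thus the inequalities
\begin{equation}\label{eq:boot}
\av I<\eta M,\qquad\max_{\Omega_\ell}P<\eps^{-2/3}
\end{equation}
hold at time $T$. Let $[T,t_1)$ be the maximal interval on which they hold. We work on this interval, using lemma \ref{lem:est} freely, and show that $t_1=\infty$.

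\medskip\noindent\emph{Step 2: bounds on the populations.} Since $W\ge\sigma_0\Sigma$ and $I_M\ge I^*$,
\[
M'\ge\big(\beta\sigma_0(1-\eta)(1-C\eps^3)\av\Sigma-g\big)M .
\]
For small $\eta$ and $\eps$, lemma \ref{lem:pers} applies with $r=(1+\RE)/2$ and gives $M\ge M_*$. Next, $\av{H^*}'\ge\gamma\av{I^*}-C(\av{H^*}+\eps^3)$ and $\av{I^*}\ge M_*/2$, so $H^*\ge c$. For $\iota\le1/2$ we have
\[
(\Le)(I^*-\iota P)\ge m_0H^*I-CI^*-C\iota P .
\]
Where $I^*\le\iota P$, the right side is at least $(c-C\iota)P$. Hence $I^*\ge\iota P$ for a small constant $\iota>0$. Finally,
\[
(\Le)I\le CP-(m-\omega)II^*\le P\big(C-(m_0-\omega)\iota I\big),
\]
so $I$ is bounded by a constant $K$. In summary,
\begin{equation}\label{eq:pop}
M\ge M_*,\qquad I^*\ge\iota P,\qquad I\le K .
\end{equation}

\medskip\noindent\emph{Step 3: the shift.} We claim that the linear system $\Theta'=\av A\Theta$, which describes a dilute infection, is exponentially stable. It is cooperative in the coordinates $(\Theta_1-\Theta_2,\Theta_2)$, so it preserves the cone $\mathcal K=\{0\le\Theta_2\le\Theta_1\}$. For a nonzero solution in $\mathcal K$, put $\theta=1-\Theta_2/\Theta_1$ and $a(t)=\beta\av W-g$. Then
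\[
(\log\Theta_1)'=a-\beta\alpha\av W\theta,\qquad\theta'\ge\beta\sigma_0^2\av S-C\theta .
\]
Hence $\theta\ge c$ after one unit of time. Since $\beta\alpha\av W\ge c$, there is $\lambda>0$ such that
\[
\Theta_1(t)\le C\,\Theta_1(s)\exp\Big(\int_s^ta-3\lambda(t-s)\Big).
\]
On the other hand, \eqref{eq:boot} gives $(\log M)'\ge a-C(\eta+\eps^3)$. For small $\eta$ and $\eps$, it follows that
\[
\int_s^ta\le\log(2Y/M_*)+\lambda(t-s).
\]
Thus $\Theta_1(t)\le Ce^{-2\lambda(t-s)}\Theta_1(s)$, as claimed. We now define $\Theta$ by
\[
\Theta'=\av A\Theta+\kappa(t)\mathbf e,\qquad\Theta(T)=\vartheta\mathbf e,\qquad\kappa(t)=\vartheta e^{-\lambda(t-T)}+\eps^{1/4}.
\]
Duhamel's formula gives
\begin{equation}\label{eq:Theta}
0\le\Theta_2\le\Theta_1\le C_1\kappa(t).
\end{equation}

\medskip\noindent\emph{Step 4: the gradient inequality.} Fix $j$, write $k=k(x_j)$, and set
\[
q=-\partial_jU-k\,(U-\Theta),\qquad\mathcal L=\Le-A-DQ(U).
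\]
We show that $q\ge0$. From \eqref{eq:U},
\[
\mathcal L(\partial_jU)=(\partial_jA)U,\qquad\mathcal L(U-\Theta)=-Q(U)+DQ(U)\Theta+(A-\av A)\Theta-\kappa\mathbf e .
\]
Using $\partial_jU=-q-k(U-\Theta)$ in the cross term of $\Delta(k(U-\Theta))$, we obtain
\begin{equation}\label{eq:q}
\begin{split}
(\mathcal L+2\eps k')q={}&k\big[\kappa\mathbf e+Q(U)-DQ(U)\Theta\big]\\
&-(\partial_jA)U-k(A-\av A)\Theta+\eps(k''-2kk')(U-\Theta).
\end{split}
\end{equation}
The first component of $Q(U)-DQ(U)\Theta$ vanishes. By \eqref{eq:Theta}, the second is
\[
(m-\omega)\big(II^*-I\Theta_2-I^*(\Theta_1-\Theta_2)\big)\ge(m-\omega)(II^*-C_1\kappa P).
\]
Let $P_*=\min\{1,1/(2\omu C_1)\}$. Where $P\le P_*$, the last expression is at least $-\kappa/2$. Where $P\ge P_*$, lemma \ref{lem:est}(c) and \eqref{eq:pop} give $II^*\ge c\iota P_*P/\Lambda(t)$. This exceeds $C_1\kappa P$, because
\[
\kappa(t)\Lambda(t)\le\vartheta(T+1/\lambda)+\eps^{1/4}|\log\eps|
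\]
is small. Hence both components of the first line on the right of \eqref{eq:q} are at least $k\kappa/2\ge k\eps^{1/4}/2$.

By lemma \ref{lem:est}, \eqref{eq:k} and \eqref{eq:boot}, the three terms in the second line are bounded by $C_\ell k\eps^2$, $Ck\eps^3$ and $C_\ell k\eps^{1/3}$, respectively. For the last of these, note that $k''-2kk'$ vanishes outside $\Omega_\ell$. So the right side of \eqref{eq:q} is nonnegative for small $\eps$.

Now $q(T)\ge0$ by \eqref{eq:entry}. Also, $q$ vanishes on the faces $x_j\in\{0,1\}$ and has zero normal derivative on the other faces. Since \eqref{eq:q} is cooperative with bounded coefficients, $q\ge0$ on $[T,t_1)$.

\medskip\noindent\emph{Step 5: concentration.} The first component of $q\ge0$ says that $(P-\Theta_1)\exp(\int_0^{x_j}k)$ is nonincreasing in $x_j$. For $x_j\ge\ell$, we compare with the points whose $j$th coordinate lies in $[0,\ell]$ and average over them. This gives
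\begin{equation}\label{eq:decay}
P(x,t)\le\Theta_1+\frac1\ell\exp\Big(-\int_\ell^{x_j}k\Big)\int_0^1P\,dx_j .
\end{equation}
By lemma \ref{lem:est}(a), it follows that $P\le C_\ell\eps^{-1/2}\le\eps^{-2/3}/2$ on $\Omega_\ell$. For $x_j\ge2\ell$, the exponential in \eqref{eq:decay} is at most $\ell^2$. With $E=(0,2\ell)^n$, \eqref{eq:pop} and \eqref{eq:Theta} then yield
\begin{equation}\label{eq:conc}
\int_{\Omega\setminus E}P\,dx+\int_EI\,dx\le n\big(C_1(\vartheta+\eps^{1/4})+\ell M\big)+K(2\ell)^n\le\frac\eta2M,
\end{equation}
provided that $\ell,\vartheta$ and $\eps$ are small in terms of $\eta$. Both inequalities in \eqref{eq:boot} have now been improved by a factor of two, so $t_1=\infty$.

The first two claims in \eqref{eq:concl} are \eqref{eq:pop} and \eqref{eq:conc}. For the third, if $\ell$ is small then $|E|\le\eta$ and
\[
\int_EN\,dx\le(K+C)(2\ell)^n\le\eta M_*/2\le\eta\int_EN^*dx.\qedhere
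\]
\end{proof}

\begin{remark}
The population outside the enclave can be almost entirely compliant. Suppose that the maximal control is used after time $T$, and that $6m_0Y\le\min\{\gamma,\onu\}$. For large $t$,
\[
\av{H^*}'\le\tfrac32\gamma M-\tfrac12\onu\av{H^*},\qquad\av{\Sigma+P}'\le b-gM .
\]
Hence, in long-time average, the noncompliant population in $\Omega\setminus E$ is at most $(3\delta/\onu+\eta)Y$, while the total population there is at least $\gamma Y/g-C\eta$.
\end{remark}

\begin{remark}
A solution on $(0,1)$ is also a solution on $(0,1)\times\Omega'$ for any bounded Lipschitz domain $\Omega'$. So in every dimension there are domains and data for which all uniform controls fail. We prove stability under perturbation of the data only for $n\le2$.
\end{remark}

\section{Distributed and Optimal Control}\label{sec:control}

We return to a general domain and let the control depend on $x$. An enclave survives because a case inside it transmits more than a case outside. The control below removes this advantage by \emph{relaxing} the NPIs where people comply. The enclave then diffuses away, and only afterward is maximal control imposed. The use of competition to suppress an uncontrollable subpopulation recalls adaptive cancer therapy \cite{Gat}.

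\subsection{Eradication by a targeted control}

\begin{theorem}\label{thm:target}
\begin{itemize}
\item[(a)] If $\Rz>1$ and $P(0)\not\equiv0$, no admissible control eradicates the disease.
\item[(b)] Suppose that $\Rz<1$ and $\sigma_1^2>\sigma_0$. There is $m_*>0$, depending only on $b,\beta,\gamma,\delta,\ual,\oal,\onu$, such that the following holds if $m_0\le m_*$. For all $\Omega,d,\eps,\omega$ and all initial data, there is an admissible control under which $\|P(t)\|+\|N^*(t)\|$ tends to zero exponentially.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), suppose that $M\to0$. Then $\|P\|\to0$ by \eqref{eq:sandwich} and \eqref{eq:gauss}, so $\liminf_{t\to\infty}\inf_\Omega\Sigma\ge Y$. Since $F\ge\beta\sigma_0^2\Sigma P$ and $M>0$, we get $M'>0$ for all large $t$, a contradiction.

For (b), we take $m_*$ small enough to satisfy the condition on $m_0$ in theorem \ref{thm:max}. If $\sigma_1^2\beta Y\le g$, then $\RE<1$ and that theorem and its proof apply. If $P(0)\equiv0$, the claim follows from \eqref{eq:Hstar}. So assume that $\sigma_1^2\beta Y>g$ and $P(0)\not\equiv0$. Put $L=4\beta Y/g$ and $c_0=g(1-\Rz)/4$. Choose $s_0\in(0,\sigma_1^2-\sigma_0)$ so small that
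\[
\beta(1+s_0)Y\big(\sigma_0(\sigma_0+s_0)+Ls_0\big)\le g-2c_0 .
\]
Then decrease $m_*$ so that
\[
2m_*\le\beta\ual s_0,\qquad3m_*Y\le\onu s_0,\qquad3L(2+L)m_*Y\le c_0 .
\]
We use $m=m_0$ and $\nu=\onu$ at all times, and $\alpha=\oal$ except in step 2.

\medskip\noindent\emph{Step 1: few susceptibles are noncompliant.} For any $\alpha$, the function $Z=S^*-s_0S$ satisfies
\[
(\Ld+\delta)Z=-s_0b-\beta I_M(S^*-s_0\sigma S)+(1+s_0)\Psi_S .
\]
Suppose that \eqref{eq:late} holds. Where $Z\ge0$, we have $S^*-s_0\sigma S\ge\ual S^*$ and
\[
\Psi_S\le S^*\big(m_0(I^*+3Y)/s_0-\onu\big)\le m_0S^*I^*/s_0 .
\]
So $(\Ld+\delta)Z\le-s_0b$ there. Hence there is a time $t_1$, independent of $\alpha$, after which \eqref{eq:late} holds and
\begin{equation}\label{eq:few}
S^*\le s_0S,\qquad\Sigma\le(1+s_0)Y .
\end{equation}

\medskip\noindent\emph{Step 2: equalizing transmission.} From time $t_1>0$ on, $\Sigma$ and $P$ are bounded away from zero on compact time intervals, whatever $\alpha$ is. Put $s=\min\{S^*/\Sigma,s_0\}$ and $i=I^*/P$, and define $\sigma(x,t)$ by the feedback law
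\begin{equation}\label{eq:feedback}
\big(\sigma(1-s)+s\big)\big(\sigma(1-i)+i\big)=\sigma_1^2 .
\end{equation}
The left side is at most $\sigma_0+s_0<\sigma_1^2$ at $\sigma=\sigma_0$, and at least $\sigma_1^2$ at $\sigma=\sigma_1$. Its derivative in $\sigma$ is at least $(1-s_0)\sigma_0$ in between. So \eqref{eq:feedback} has a unique root in $[\sigma_0,\sigma_1]$, which is Lipschitz in $(s,i)$. The closed-loop system therefore has a unique solution, which is global by lemma \ref{lem:bounds}, and it defines an admissible control.

By \eqref{eq:few}, $s=S^*/\Sigma$, and so $F=\beta\sigma_1^2\Sigma P$. Thus $(\Sigma,P)$ solves the classical diffusive SIR system, which has the equilibrium $\Sigma_e=g/(\beta\sigma_1^2)$, $P_e=\delta(Y-\Sigma_e)/g$. The standard Volterra functional (see \cite{KW}) is bounded below and satisfies
\[
\frac d{dt}\int_\Omega\big(\Sigma-\Sigma_e\log\Sigma+P-P_e\log P\big)dx
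=-\int_\Omega\Big(d\Sigma_e\frac{|\nabla\Sigma|^2}{\Sigma^2}+\eps P_e\frac{|\nabla P|^2}{P^2}+b\frac{(\Sigma-\Sigma_e)^2}{\Sigma\Sigma_e}\Big)dx .
\]
By \eqref{eq:sandwich}, \eqref{eq:gauss} and the bound on $M$, the density $P$ is bounded uniformly in time. Hence $\int_{t_1}^\infty\int_\Omega|\nabla P|^2<\infty$, and $P-M\to0$ in $L^2(\Omega)$ along a sequence of times $\tau_k\to\infty$. Fix $\tau>0$ with $e^{\beta\Sigma_m\tau}\le3/2$. By \eqref{eq:sandwich},
\[
\|P(\tau_k+\tau)\|\le\tfrac32\big(M(\tau_k)+C\|P(\tau_k)-M(\tau_k)\|_{L^2}\big).
\]
Since $\limsup M\le Y$, there is a time $t_2>t_1$ with $\|P(t_2)\|\le2Y$.

\medskip\noindent\emph{Step 3: maximal control.} From time $t_2$ on, take $\alpha=\oal$. The function $X=P+LI^*$ satisfies $X(t_2)\le2(1+L)Y$. As long as $X\le3(1+L)Y$, we have $N^*\le3(2+L)Y$. By \eqref{eq:few}, $W\le(\sigma_0+s_0)\Sigma$ and $S^*\le s_0\Sigma$. Therefore
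\begin{align*}
(\Le)X&\le\big(\beta\sigma_0W-g+L\beta S^*+Lm_0N^*\big)P+(\beta W-Lg)I^*\\
&\le-c_0P-\tfrac12LgI^*\le-c_0X .
\end{align*}
So the bound on $X$ persists, and $X$ decays exponentially. By \eqref{eq:Hstar}, so does $H^*$.
\end{proof}

\begin{remark}\label{rem:equal}
If $\eps=d$, or if the data are constant, then $\Sigma+P+\Upsilon\to Y$ uniformly, and step 2 is unnecessary. Under the hypotheses of (b), maximal control then eradicates the disease by itself. The failure described in theorem \ref{thm:seg} is thus a purely spatial effect of unequal mobility.
\end{remark}

\subsection{Consequences for the optimal control problem}

For a horizon $\tau$ and weights $\lambda_1>0$, $\lambda_2,\zeta\ge0$, the cost functional simulated in \cite{BPW} is
\[
\mathcal J_\tau(u)=\int_0^\tau\int_\Omega\Big(\lambda_1(I+I^*)+\lambda_2N^*+\frac\zeta2(\alpha^2+\mu^2+\nu^2)\Big)dx\,dt .
\]

\begin{cor}\label{cor:cost}
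Suppose that the hypotheses of theorems \ref{thm:seg} and \ref{thm:target}(b) both hold, so that $\Rz<1<\RE$. Take $\Omega,\eps,d$ as in theorem \ref{thm:seg}, and use a segregated state $y(T)$ from that theorem as the initial datum. There is $C$, independent of $\tau$ and $\zeta$, such that
\[
\inf_{u\ \mathrm{uniform}}\mathcal J_\tau(u)\ge\lambda_1M_*\tau,\qquad
\inf_{u\ \mathrm{admissible}}\mathcal J_\tau(u)\le C+\frac\zeta2(1+\omu^2+\onu^2)\tau .
\]
In particular, if $\zeta(1+\omu^2+\onu^2)<2\lambda_1M_*$, then the gap between the two infima grows at least linearly in $\tau$.
\end{cor}

\begin{proof}
The first bound follows from \eqref{eq:concl}. For the second, use the control of theorem \ref{thm:target}(b), under which $\int_0^\infty\int_\Omega(P+N^*)\,dx\,dt<\infty$.
\end{proof}

Taking $\zeta=0$, we see that maximal control is far from optimal on long horizons \emph{even when controls are free}.

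The hypotheses of the corollary are compatible with the rates used in \cite{BPW}, namely $\beta=5$, $\gamma=\omu=\onu=1$, $\delta=0.001$ and $\ual=0.1$. With these rates, take $Y=1$, $\oal=0.6$ and $0\le\omega<m_0\le m_*$. Then \eqref{eq:super} holds, $\sigma_1^2=0.81>0.4=\sigma_0$, $\Rz\approx0.8$ and $\RE\approx2$. For the same disease, eradication regardless of mobility requires a reduction in mixing of about $55\%$ if the NPIs can be targeted, and of about $80\%$ if they cannot.

\section{Conclusion \& Future Work}\label{sec:conclusion}

We have shown that compliant and noncompliant populations can segregate in a homogeneous environment, with or without a weaker contagion of compliance. The cause is the low mobility of the sick. The resulting enclave halves the exponent of $1-\oal$ in the eradication threshold and withstands every uniform policy. When the residual contagion is weak and the control range is wide enough, a distributed control restores the classical threshold.

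Several questions remain open. First, we prove permanent segregation only on an interval or a square, and only for $d$ large in terms of $\eps$. For general domains and fixed $d$, theorem \ref{thm:slow} gives survival under maximal control for a time of order $\eps^{-1/2}$, and we do not know what happens afterward. Second, our eradication results require weak residual contagion. With stronger contagion an enclave may also convert its susceptible visitors, and we expect a more demanding threshold. Third, we do not know whether a targeted control can dissolve an enclave when $\sigma_1^2\le\sigma_0$. Finally, the feedback \eqref{eq:feedback} uses local information on compliance and accepts a temporary epidemic. It would be useful to know how much of either is unavoidable.

\end{document}
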